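\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sd}{\mathcal{S}^d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fro}[1]{\| #1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Non-convex matrix sensing: No measurement operator\\ breaks the quadratic rank barrier uniformly}
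\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One measurement operator with $O(rd)$ outputs allows nuclear norm minimization to recover every positive semidefinite $d\times d$ matrix of rank $r$. St\"oger and Zhu showed that factorized gradient descent with spectral initialization recovers any one fixed such matrix from $O(\kappa^2rd)$ Gaussian measurements, where $\kappa$ is its condition number. We ask whether an operator of similar size can be designed so that this algorithm recovers all of them. We show that this is impossible. For $2\le r\le d/2$ and $\kappa\ge2$, the least number of measurements, over all linear operators, is of order $\min\{\kappa^2r^2d,\,d^2\}$. For $\kappa\gg\sqrt d$, even matrices of rank two require $(1-o(1))\binom{d+1}2$ measurements. The lower bound assumes no randomness and no restricted isometry. It persists if the adjoint in the initialization is replaced by any linear map, and gradient descent by any continuous procedure that respects the symmetry of the factorization. The proof is topological. A computation with Stiefel--Whitney classes produces many nearly rank-two matrices in the span of the measurement matrices and the identity. A non-immersion theorem for projective spaces then shows that they cannot fit into a space of small dimension.
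\end{abstract}

\section{Introduction}\label{sec:intro}

In symmetric matrix sensing one observes $y=\A(X)\in\R^m$, where $\A$ is a known linear operator and $X\in\R^{d\times d}$ is an unknown positive semidefinite matrix of rank $r$. Such a matrix has about $rd$ degrees of freedom, and nuclear norm minimization recovers it from $m=O(rd)$ measurements \cite{RFP,CP}. This guarantee is \emph{uniform}: the operator is chosen once and then works for every matrix.

A cheaper method has two stages. It computes $r$ leading eigenvectors of $\A^*(y)$, and then runs gradient descent on a factor $U\in\R^{d\times r}$. Its classical analysis is also uniform, but needs $m\gtrsim\kappa^2r^2d$, where $\kappa$ is the condition number of $X$ \cite{Tu,CLC}. St\"oger and Zhu \cite{SZ} broke this quadratic rank barrier by proving that $m\gtrsim\kappa^2rd$ Gaussian measurements suffice. Their technique has since been carried over to Riemannian gradient descent \cite{CWX}, scaled gradient descent \cite{LH} and a Gauss--Newton method \cite{WCXY}. In all of these results, the matrix is fixed before the operator is drawn.

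It is also shown in \cite[Theorem 3.1]{SZ} that, for Gaussian operators, a uniform bound on $\A^*\A-\mathcal I$ used in earlier proofs cannot be improved. This concerns one proof strategy and one ensemble. Gradient descent might succeed even though the bound fails, and a carefully built operator might do much better than a random one. So we ask:
\begin{quote}
\emph{Is there any measurement operator with $o(r^2d)$ outputs for which the two-stage method recovers every well-conditioned matrix of rank $r$?}
\end{quote}
The question is meaningful for $r\lesssim\sqrt d$, since $\binom{d+1}2$ measurements reveal the whole matrix. To our knowledge, the only lower bounds that apply to all operators come from identifiability, and these are of order $rd$.

In this paper we answer the question in the negative. Every operator for which the method succeeds uniformly has $m\gtrsim\min\{\kappa^2r^2d,d^2\}$. Thus the classical guarantee is optimal in $r$, $d$ and $\kappa$ at once, among all designs. The obstruction lies in the use of a single eigendecomposition of a matrix that depends linearly on the data. It remains even if the second stage has full access to $X$.

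\paragraph{Organization of the paper:}
The rest of this section fixes the model and states the results. Section~\ref{sec:prelim} collects the facts we need from topology. Section~\ref{sec:ideas} explains the strategy and proves the central eigenvalue inequality, and Section~\ref{sec:proof} deduces the lower bound from it. Open questions are listed in Section~\ref{sec:disc}. Auxiliary proofs are in the appendices.

\paragraph{Notation:}
We write $\Sd$ for the symmetric $d\times d$ matrices with the trace inner product, and $\|\cdot\|$, $\fro{\cdot}$ for the spectral and Frobenius norms. Eigenvalues are ordered by value, $\lambda_1(Z)\ge\dots\ge\lambda_d(Z)$. The positive part $Z_+$ and the absolute value $|Z|$ are defined spectrally. The orthogonal projection onto a subspace $F$ is $P_F$. The restricted isometry constant $\delta_k$ of $\A$ is the least $\delta$ such that $\big|\|\A(Z)\|_2^2-\fro Z^2\big|\le\delta\fro Z^2$ for all $Z\in\Sd$ of rank at most $k$.

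\subsection{Problem formulation}

Throughout, $2\le r\le d/2$ and $\kappa>1$. Let $\X\subset\Sd$ be the set of matrices of rank $r$ whose nonzero eigenvalues lie in $[1,\kappa]$. Let $\A:\Sd\to\R^m$ and $\B:\R^m\to\Sd$ be arbitrary linear maps, and put $\Phi:=\B\A$. The usual choice is $\B=\A^*$. Other choices give reweighted, debiased or pseudo-inverse initializations.

A \emph{leading subspace} of $H\in\Sd$ is the span of orthonormal eigenvectors for $\lambda_1(H),\dots,\lambda_r(H)$. It is unique unless there is a \emph{tie}, $\lambda_r(H)=\lambda_{r+1}(H)$. The spectral initialization is
\[
 U_0=H(X)_+^{1/2}V,
\]
where the columns of $V\in\R^{d\times r}$ form an orthonormal basis of a leading subspace of $H(X)$. We allow either of two rules:
\[
 H(X):=\Phi(X)\quad\text{(ordering by value)},\qquad H(X):=|\Phi(X)|\quad\text{(ordering by magnitude)}.
\]
Without a tie, and with $\B=\A^*$, the first rule is the projection used in \cite{Tu} and the second is the initialization of \cite{SZ}, up to an orthogonal factor on the right. We call every pair $(X,U_0)$ with $X\in\X$ that arises from the chosen rule \emph{admissible}. At a tie, all leading subspaces of $H(X)$ are admissible. The admissible pairs form a compact set.

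The usual second stage is gradient descent on $\mathcal L(U)=\frac14\|y-\A(UU^\top)\|_2^2$,
\begin{equation}\label{eq:gd}
 U_{t+1}=U_t+\mu\big[\A^*\A(X-U_tU_t^\top)\big]U_t .
\end{equation}
We will use only two of its properties.

\begin{definition}[Refinement map]
A \emph{refinement map} is a continuous map $\Psi$ from the admissible pairs to $\R^{d\times r}$ such that $\Psi(X,U_0O)=\Psi(X,U_0)O$ for every orthogonal $O\in\R^{r\times r}$. It \emph{loses a direction} at $(X,U_0)$ if $v^\top\Psi(X,U_0)=0$ for some unit vector $v\in\ran X$.
\end{definition}

For every $t$ and every sequence of step sizes, the iterate $U_t$ of \eqref{eq:gd} is a refinement map. This remains true with momentum, with the preconditioner $(U_t^\top U_t)^{-1}$ of \cite{TMC} as long as it is defined, and with additional measurements in the second stage. If the output $U$ has lost a direction $v$, then
\begin{equation}\label{eq:error}
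 \|X-UU^\top\|\ge v^\top Xv\ge\lambda_r(X)\ge1 .
\end{equation}
Hence any convergence rate that holds uniformly over the admissible pairs, however slow, yields a refinement map that never loses a direction.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a sequence $\varepsilon_d\to0$ with the following property. Let $\A$ and $\B$ be any linear maps as above, and use either ordering. If some refinement map never loses a direction, then
\begin{equation}\label{eq:precise}
 \big(\sqrt m+\sqrt d\big)^2\ge(1-\varepsilon_d)\left[\frac1{(\kappa(r-1)-1)^2\,d}+\frac2{d^2}\Big(\frac{\kappa+1}{\kappa-1}\Big)^2\right]^{-1}.
\end{equation}
If moreover $\kappa\ge2$, then
\begin{equation}\label{eq:order}
 m\ge c\,\min\{\kappa^2r^2d,\ d^2\}.
\end{equation}
\end{theorem}

For example, if $\kappa\ge2$, $r\to\infty$ and $\kappa r=o(\sqrt d)$, then \eqref{eq:precise} gives $m\ge(1-o(1))\kappa^2r^2d$.

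The theorem determines the optimal sample complexity. Let $m_\star(d,r,\kappa)$ be the least $m$ for which there are an operator $\A$ and a step size $\mu$ such that, with $\B=\A^*$, the iterates \eqref{eq:gd} satisfy $U_tU_t^\top\to X$ uniformly over the admissible pairs.

\begin{corollary}\label{cor:optimal}
For $\kappa\ge2$ we have $m_\star(d,r,\kappa)\asymp\min\{\kappa^2r^2d,d^2\}$, with absolute constants. If $d\to\infty$, $\kappa\to\infty$ and $\kappa r/\sqrt d\to\infty$, then $m_\star(d,r,\kappa)=(1-o(1))\binom{d+1}2$.
\end{corollary}

So without a bound on the condition number, the method allows essentially no compression, already for $r=2$. Nuclear norm minimization needs $O(d)$ measurements for the same task.

In Theorem~\ref{thm:main}, the bad matrix may depend on the number of iterations, and it may sit at a tie. The next result addresses both points.

\begin{proposition}\label{prop:gd}
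Let $\B=\A^*$, $\kappa\ge2$, and suppose that $m$ violates \eqref{eq:order}.
\begin{enumerate}
\item[(a)] If $\delta_{2r}<1$, then for every sufficiently small $\mu>0$ there is an admissible pair such that
\[
 \fro{X-U_tU_t^\top}^2\ge\frac{1-\delta_{2r}}{1+\delta_{2r}}\qquad\text{for all }t\ge0 .
\]
\item[(b)] Use the ordering by value. For Lebesgue almost every $\A$ there is a compact set $\mathcal C\subset\X$ on which $U_0U_0^\top$ is uniquely determined by $X$, such that every refinement map loses a direction at some $X\in\mathcal C$. The matrix in (a) can then be taken from $\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{remark}[Connection to other work]\leavevmode
\begin{itemize}
\item \textbf{Comparison with \cite{SZ}.} Our bad matrix depends on $\A$, so there is no conflict with \cite{SZ}. Together, the two results show that for $\kappa r\lesssim\sqrt d$, uniformity costs this algorithm at least a factor of order $r$, whatever the design. It is asked in \cite{SZ} whether the factor $\kappa^2$ is necessary. For uniform recovery it is.

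\item \textbf{Comparison with \cite{Tu}.} The full initialization of Tu et al.\ takes several projected gradient steps, each of which multiplies the Frobenius error by $O(\delta_{4r})$. Two such steps already give uniform recovery from $O(\kappa r^{3/2}d)$ Gaussian measurements, and $O(\log(\kappa r))$ steps bring this down to $O(rd)$. By Theorem~\ref{thm:main}, no choice of operator can replace these additional eigendecompositions.

\item \textbf{Other lower bounds.} Zhang et al.\ \cite{ZJSL} construct particular restricted isometries with spurious local minima. Our bound also covers operators that have none \cite{BNS}. Cai, Lu and You \cite[Theorem 3.4]{CLY} show that, in matrix completion with random sampling, the ordinary spectral estimate needs a factor $\kappa^2$ to reach the neighborhood required by their local analysis. For $k$-sparse vectors, Chen et al.\ \cite{CLTZ} separate fixed from adaptively chosen signals in noisy $\ell_\infty$ recovery, with sample sizes of about $k$ and $k^2$.

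\item \textbf{Origin of the tools.} The sign change of eigenvectors along a loop is a classical device in the study of eigenvalue crossings \cite{Lax,FRS}. Obstructions to continuous equivariant constructions appear, for instance, in \cite{DLS}. Deriving eigenvalue inequalities from intersections of Schubert cycles is the method behind Horn's inequalities \cite{Fulton}. Heinosaari, Mazzarella and Wolf \cite{HMW} used non-embedding theorems to bound the number of measurements needed for identifiability. Our last step is a relative of the Welch bound and of rank bounds for perturbed identity matrices \cite{Welch,Alon}.
\end{itemize}
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Stiefel--Whitney classes}

All cohomology has coefficients in $\mathbb Z/2$. A real vector bundle $E$ of rank $n$ over a space $Y$ has a total Stiefel--Whitney class $w(E)=1+w_1(E)+\dots+w_n(E)$. It depends only on the isomorphism class of $E$ and commutes with pullbacks. We use the following standard facts \cite{MS,Hus}.

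\begin{enumerate}
\item[(F1)] We have $w(E\oplus E')=w(E)w(E')$, and $w=1$ for trivial bundles. Hence, if $E$ has $k\ge1$ pointwise independent sections, then $w_{n-k+1}(E)=0$.
\item[(F2)] If $Y$ is the union of two open sets, and two cohomology classes vanish on the first and on the second set respectively, then their product is zero.
\item[(F3)] Let $\mathbb P(E)$ be the bundle of lines in $E$, and let $\eta$ be the class $w_1$ of its tautological line bundle. Then $H^*(\mathbb P(E))$ is free over $H^*(Y)$ with basis $1,\eta,\dots,\eta^{n-1}$, and $\sum_{i=0}^nw_i(E)\eta^{n-i}=0$.
\item[(F4)] The cohomology of the Grassmannian of $r$-planes in $\R^d$ is generated by the classes $w_1,\dots,w_r$ of the tautological bundle. They satisfy no polynomial relation in degrees at most $d-r$.
\end{enumerate}

\subsection{Immersions of projective spaces}

\begin{theorem}[Haefliger and Hirsch \cite{HH}]\label{thm:hh}
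Let $M$ be a closed smooth manifold of dimension $n$, and let $2N\ge3n+3$. Suppose that there is a continuous map $TM\to\R^N$ which commutes with multiplication by real scalars and sends nonzero vectors to nonzero vectors. Then $M$ immerses in $\R^N$.
\end{theorem}

\begin{theorem}[Davis \cite{Davis}]\label{thm:davis}
Let $\nu(k)$ be the number of ones in the binary expansion of $k\ge1$. Then $\RP^{2(k+\nu(k)-1)}$ does not immerse in $\R^{4k-2\nu(k)}$.
\end{theorem}

We need these results only through the following statement of Borsuk--Ulam type. From now on,
\[
 b:=6\lceil\log_2d\rceil+1 .
\]

\begin{lemma}\label{lem:bu}
Let $d\ge100$. Let $\sigma:\Sd\to\R^{2d-1-b}$ be continuous, with $\sigma(tZ)=t\sigma(Z)$ for all $t\in\R$. Then $\sigma(zz^\top-z'z'^\top)=0$ for some orthonormal $z,z'\in\R^d$.
\end{lemma}

\begin{proof}
Suppose not. Put $j=\lceil\log_2d\rceil$ and $N=2d-1-b=2d-2-6j$. A tangent vector of $\RP^{d-1}$ is a pair $(x,h)$ with $\|x\|_2=1$ and $h\perp x$, modulo $(x,h)\sim(-x,-h)$. If $\|h\|_2=1$, then
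\begin{equation}\label{eq:polar}
 xh^\top+hx^\top=zz^\top-z'z'^\top,\qquad z=\frac{x+h}{\sqrt2},\quad z'=\frac{x-h}{\sqrt2}.
\end{equation}
So the map $(x,h)\mapsto\sigma(xh^\top+hx^\top)$ is as in Theorem~\ref{thm:hh}. Since $2N\ge3d$ for $d\ge100$, the space $\RP^{d-1}$ immerses in $\R^N$. Now let $k=\lfloor d/2\rfloor-j$. As $\nu(k)\le j$, we have $2(k+\nu(k)-1)\le d-1$ and $4k-2\nu(k)\ge N$. Restricting the immersion to a projective subspace contradicts Theorem~\ref{thm:davis}.
\end{proof}

\section{Proof ideas}\label{sec:ideas}

\subsection{Why a deviation bound is not enough}

One might try to show that $\Phi(X)$ is far from $X$ for some $X$ whenever $\Phi$ has small rank. This does not imply failure. If $\Phi(X)=SXS$ with $S$ positive definite, then $U_0U_0^\top$ can be arbitrarily far from $X$, and yet $U_0$ itself never loses a direction. An arbitrary operator has no preferred scale, and we need a consequence of success that does not involve one.

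We find it in the adjoint. For orthonormal $z,z'\in\R^d$, put
\begin{equation}\label{eq:G}
 G_{z,z'}:=\Phi^*(zz^\top-z'z'^\top).
\end{equation}
All these matrices lie in a space of dimension at most $m$. In this section we show that success forces each of them to be close, relative to its own size, to a matrix of rank at most two plus a multiple of the identity. In Section~\ref{sec:proof} we show that this is impossible for small $m$.

\subsection{The bundle of leading subspaces}

Let $R$ be the vector bundle over $\X$ whose fiber at $X$ is $\ran X$.

\begin{lemma}\label{lem:bundle}
Let $\mathcal C\subset\X$, and let $\Psi$ be a refinement map that loses no direction at any admissible pair with $X\in\mathcal C$. Then $H(X)$ has no tie for $X\in\mathcal C$, and its leading subspaces form a vector bundle over $\mathcal C$ which is isomorphic to $R$.
\end{lemma}

\begin{proof}
Fix $X\in\mathcal C$ and an orthonormal basis $V_X\in\R^{d\times r}$ of $\ran X$. By assumption,
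\[
 f(V):=\det\big(V_X^\top\Psi(X,H(X)_+^{1/2}V)\big)\neq0
\]
for every orthonormal basis $V$ of a leading subspace. Suppose there is a tie, and let $v_1,\dots,v_{r+1}$ be orthonormal eigenvectors for the first $r+1$ eigenvalues. Then
\[
 V(\theta)=[v_1,\dots,v_{r-1},\ v_r\cos\theta+v_{r+1}\sin\theta]
\]
spans a leading subspace for every $\theta$. Since $V(\pi)=V(0)\diag(1,\dots,1,-1)$, equivariance gives $f(V(\pi))=-f(V(0))$. So $f$ vanishes somewhere, a contradiction.

Without ties, the leading subspace $E_X$ depends continuously on $X$. By equivariance, the linear map $P_{\ran X}\Psi(X,H(X)_+^{1/2}V)V^\top:E_X\to\ran X$ does not depend on the basis $V$. It is continuous in $X$, because $V$ can be chosen continuously near each point. It is invertible, because $f(V)\ne0$.
\end{proof}

Let $\Orb\subset\X$ be the manifold of matrices with nonzero eigenvalues $\kappa,\dots,\kappa,1$.

\begin{definition}
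A linear map $\Phi:\Sd\to\Sd$ is \emph{faithful} if $\Phi(X)$ has no tie for $X\in\Orb$, and the bundle $E$ of its leading subspaces is isomorphic to $R$ over $\Orb$.
\end{definition}

\begin{lemma}\label{lem:faithful}
If some refinement map never loses a direction, then $\Phi$ or $-\Phi$ is faithful.
\end{lemma}

\begin{proof}
For the ordering by value, this is Lemma~\ref{lem:bundle}. For the ordering by magnitude, that lemma shows that $|\Phi(X)|$ has no tie on $\X$, and that its leading subspaces form a bundle $E\cong R$. Then $\Phi(X)$ preserves $E_X$ and is invertible on it. As $\X$ is connected, the positive and negative eigenspaces give a splitting $E=E_+\oplus E_-$ into bundles of constant ranks $p$ and $r-p$.

The orthogonal projections in $\X$ form a Grassmannian, on which $R$ is the tautological bundle. There $w_r(R)=w_p(E_+)w_{r-p}(E_-)$ by (F1). If $0<p<r$, then by (F4) the right-hand side is a polynomial in $w_1(R),\dots,w_{r-1}(R)$. This is a relation in degree $r\le d-r$, which (F4) excludes. So $p=r$ and $\Phi$ is faithful, or $p=0$ and $-\Phi$ is faithful.
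\end{proof}

An abstract isomorphism does not say where the leading subspace of a given matrix lies. It does force the leading subspaces of a small family of matrices to reach every position of a certain kind.

\begin{lemma}\label{lem:schubert}
Let $\Phi$ be faithful, let $F\subset\R^d$ have dimension $r$, and let $z,z'$ be orthonormal. Then there are a hyperplane $Q$ of $F$ and a unit vector $v\perp Q$ such that $X=\kappa P_Q+vv^\top$ satisfies
\[
 z\in E_X\qquad\text{and}\qquad z'\perp E_X .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of pairs $(Q,\ell)$, where $Q$ is a hyperplane of $F$ and $\ell$ is a line in $Q^\perp\subset\R^d$. Pull $E$ and $R$ back to $Y$ along $(Q,\ell)\mapsto\kappa P_Q+P_\ell$. Let $\xi$ and $\eta$ be the classes $w_1$ of the line bundles $F\cap Q^\perp$ and $\ell$.

The hyperplanes $Q$ form a copy of $\RP^{r-1}$. Over it, $Y$ is the projectivization of the bundle $Q^\perp=(F\cap Q^\perp)\oplus F^\perp$, which has rank $d-r+1$ and total class $1+\xi$. By (F3),
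\[
 \xi^r=0,\qquad\eta^{d-r+1}=\xi\eta^{d-r},\qquad\xi^{r-1}\eta^{d-r}\ne0 .
\]
Since $E\cong R=Q\oplus\ell$, (F1) gives $w(E)=(1+\eta)(1+\xi)^{-1}$ and $w(E^\perp)=(1+\xi)(1+\eta)^{-1}$. Therefore
\begin{equation}\label{eq:cup}
\begin{aligned}
 w_{r-1}(E)\,w_{d-r}(E^\perp)&=\xi^{r-2}(\xi+\eta)\cdot\eta^{d-r-1}(\xi+\eta)\\
 &=\xi^r\eta^{d-r-1}+\xi^{r-2}\eta^{d-r+1}=\xi^{r-1}\eta^{d-r}\neq0 .
\end{aligned}
\end{equation}

Let $Y_1$ be the open set on which $P_Ez$ and $P_Ez'$ are linearly independent, and let $Y_2$ be the open set on which $P_{E^\perp}z\ne0$. By (F1), $w_{r-1}(E)$ vanishes on $Y_1$ and $w_{d-r}(E^\perp)$ vanishes on $Y_2$. By (F2) and \eqref{eq:cup}, some point of $Y$ lies in neither set. At this point $P_Ez=z$, and $P_Ez'$ is a multiple of $z$. Since $\ip{P_Ez',z}=\ip{z',z}=0$, we get $P_Ez'=0$.
\end{proof}

\subsection{An eigenvalue inequality for the adjoint}

\begin{proposition}\label{prop:key}
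Let $\Phi$ be faithful and let $z,z'$ be orthonormal. Then the eigenvalues $\lambda_i=\lambda_i(G_{z,z'})$ satisfy
\begin{equation}\label{eq:key}
 \lambda_1-\lambda_d>\kappa\sum_{i=2}^r(\lambda_i-\lambda_{d+1-i}).
\end{equation}
\end{proposition}

\begin{proof}
Write $G=G_{z,z'}$. Let $F$ be spanned by orthonormal eigenvectors for the $r$ smallest eigenvalues of $G$, and take $X=\kappa P_Q+vv^\top$ from Lemma~\ref{lem:schubert}. Then
\[
 \ip{G,X}=z^\top\Phi(X)z-z'^\top\Phi(X)z'\ge\lambda_r(\Phi(X))-\lambda_{r+1}(\Phi(X))>0 .
\]
On the other hand, $v^\top Gv\le\lambda_1$ and $\ip{G,P_Q}\le\ip{G,P_F}-\lambda_d$. This proves the first of the inequalities
\begin{equation}\label{eq:onesided}
 \lambda_1+\kappa\sum_{i=2}^r\lambda_{d+1-i}>0,\qquad\lambda_d+\kappa\sum_{i=2}^r\lambda_i<0 .
\end{equation}
The second follows by exchanging $z$ and $z'$, which replaces $G$ by $-G$. Subtracting gives \eqref{eq:key}.
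\end{proof}

\begin{remark}
A uniform spectral bound of the kind discussed in \cite[Section 3.1]{SZ} is thus necessary for uniform recovery, up to multiples of the identity. Indeed, let $\A^*\A$ be faithful with $\delta_2\le1$, and let $P$ be an orthogonal projection of rank $r$. By \eqref{eq:onesided}, $\lambda_d<0$ and $\ip{G,P}\le\sum_{i\le r}\lambda_i<\lambda_1-\lambda_d$. By the Cauchy--Schwarz inequality, $\lambda_1-\lambda_d\le2(1+\delta_2)\le4$. Maximizing over $z,z'$ shows that the spectrum of $\A^*\A(P)$ has diameter less than $4$, whatever the rank.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

\subsection{The spike of a matrix}

For $G\in\Sd$ with eigenvalues $\lambda_i$, define its \emph{spike} by
\[
 K(G):=(G-\lambda_2I)_+-(\lambda_{d-1}I-G)_+=\alpha uu^\top-\beta vv^\top .
\]
Here $\alpha=\lambda_1-\lambda_2$, $\beta=\lambda_{d-1}-\lambda_d$, and $u,v$ are orthonormal eigenvectors for $\lambda_1,\lambda_d$. The first expression shows that $K$ is continuous on $\Sd$ and that $K(tG)=tK(G)$ for all $t\in\R$. Put
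\[
 \rho:=\kappa(r-1)-1,\qquad\Theta:=\Big(\frac{\kappa+1}{\kappa-1}\Big)^2+\frac d{2\rho^2}.
\]

\begin{lemma}\label{lem:spike}
Let $G$ satisfy \eqref{eq:key}, and let $L\subset\Sd$ be a subspace that contains $G$ and $I$. Then $K=K(G)$ is nonzero, and $\fro{P_LK}^2\ge\fro K^2/\Theta$.
\end{lemma}

\begin{proof}
Let $\tau=(\lambda_r+\lambda_{d+1-r})/2$. For $i\le r$ put $a_i=\lambda_i-\tau$, $a_i'=\tau-\lambda_{d+1-i}$ and $g_i=a_i+a_i'$. These numbers are nonnegative and nonincreasing in $i$. By \eqref{eq:key},
\[
 \sqrt2\,\fro K\ge\alpha+\beta=g_1-g_2>(\kappa-1)g_2+\kappa\sum_{i=3}^rg_i\ge0 .
\]
So $K\ne0$, and we may rescale $G$ so that $\fro K=1$. The same inequality then gives
\[
 \sum_{i=2}^rg_i\le\frac{\sqrt2}{\kappa-1},\qquad g_r\le\frac{\sqrt2}\rho .
\]
We have $(a_1^2+a_1'^2)^{1/2}\le1+g_2$ and $\sum_{i=2}^r(a_i^2+a_i'^2)\le(\sum_{i=2}^rg_i)^2$. The other $d-2r$ eigenvalues lie within $g_r/2$ of $\tau$. Hence
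\[
 \fro{G-\tau I}^2\le\Big(1+\frac{\sqrt2}{\kappa-1}\Big)^2+\frac2{(\kappa-1)^2}+\frac d{2\rho^2}\le\Theta .
\]
Since $G-\tau I\in L$, we conclude that
\[
 1=\alpha^2+\beta^2\le\alpha a_1+\beta a_1'=\ip{G-\tau I,K}=\ip{G-\tau I,P_LK}\le\sqrt\Theta\,\fro{P_LK}.\qedhere
\]
\end{proof}

\subsection{Placing the spike}

Lemma~\ref{lem:spike} alone does not force $L$ to be large, since all spikes might lie in one small space of matrices. The next lemma excludes this. Its use of polynomial multiplication goes back to Hopf \cite{Hopf}.

\begin{lemma}\label{lem:place}
Let $d\ge100$, let $\Phi$ be faithful, and let $W\subset\R^d$ be any subspace of dimension $b$. Then $\ran K(G_{z,z'})\subset W$ for some orthonormal $z,z'$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $e_0,\dots,e_{d-1}$ of $\R^d$ whose first $b$ vectors span $W$. For $Z\in\Sd$ let $s_k(Z)=\sum_{i+j=k}e_i^\top Ze_j$. Apply Lemma~\ref{lem:bu} to
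\[
 \sigma(Z)=\big(s_k(K(\Phi^*Z))\big)_{k=b}^{2d-2}\in\R^{2d-1-b}.
\]
We obtain $z,z'$ such that $K=K(G_{z,z'})$ satisfies $s_k(K)=0$ for all $k\ge b$.

By Proposition~\ref{prop:key} and Lemma~\ref{lem:spike}, $K\ne0$. So $K=pq^\top+qp^\top$ with the two nonzero vectors $p,q=(\sqrt\alpha\,u\pm\sqrt\beta\,v)/\sqrt2$. Associate with $p$ the polynomial $p(t)=\sum_i\ip{p,e_i}t^i$, and likewise for $q$. Then $s_k(K)$ is twice the coefficient of $t^k$ in $p(t)q(t)$. Thus $\deg p+\deg q<b$, and so $p,q\in W$.
\end{proof}

We now choose $W$ so that the matrices supported on it have small projection onto $L$. The proof is a second moment computation, which we give in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
Let $d$ be sufficiently large, and let $L\subset\Sd$ be a subspace with $1\le\dim L\le m+1$. Then there is a subspace $W\subset\R^d$ of dimension $b$ such that
\[
 \fro{P_LK}\le(1+o(1))\,\frac{\sqrt2\,(\sqrt m+\sqrt d)}d\,\fro K
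\]
for all $K\in\Sd$ of rank at most two with $\ran K\subset W$. The term $o(1)$ depends only on $d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

By Lemma~\ref{lem:faithful}, it suffices to prove the two bounds under the assumption that $\Phi$ is a faithful map of rank at most $m$.

Let $d$ be large and put $L=\ran\Phi^*+\R I$. Take $W$ from Lemma~\ref{lem:flat}, and then $z,z'$ from Lemma~\ref{lem:place}. The matrix $G_{z,z'}$ lies in $L$ and satisfies \eqref{eq:key}. Applying Lemmas~\ref{lem:spike} and~\ref{lem:flat} to its spike gives
\[
 \frac1\Theta\le(1+o(1))\,\frac{2(\sqrt m+\sqrt d)^2}{d^2}.
\]
This is \eqref{eq:precise}. For the finitely many remaining $d$ we set $\varepsilon_d=1$.

Now let $\kappa\ge2$. Then $\rho\ge\kappa r/4$ and $(\kappa+1)/(\kappa-1)\le3$. So the bracket in \eqref{eq:precise} is at most $34/\min\{\kappa^2r^2d,d^2\}$. Moreover, \eqref{eq:key} shows that $G_{z,z'}$ is never zero. By \eqref{eq:polar}, for a fixed unit vector $x$ the map $\Phi^*$ is therefore injective on the space $\{xh^\top+hx^\top:h\perp x\}$. Hence $m\ge d-1\ge3$, and so $(\sqrt m+\sqrt d)^2\le5m$. This proves \eqref{eq:order} whenever $\varepsilon_d\le1/2$. For the remaining $d$ it follows from $m\ge d-1$, after decreasing $c$.\qed

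\section{Discussions}\label{sec:disc}

We have shown that, for uniform recovery, the quadratic dependence on the rank and on the condition number belongs to the two-stage method itself, and that no measurement design removes it. Several questions remain open.

\paragraph{More than one eigendecomposition:}
With a fixed number $p$ of projected gradient steps, the analysis of \cite{Tu} needs order $(\kappa^2r)^{1/p}rd$ measurements. We have shown that this is optimal for $p=1$. For $p\ge2$, and also for initializations that truncate the observations, the matrix that is diagonalized is no longer linear in $X$. Proposition~\ref{prop:key} then has no direct analogue.

\paragraph{Other models:}
Our proof does not cover rectangular matrices, factors with more than $r$ columns, or the case $\kappa=1$. For the ordering by magnitude, it also relies on the convention that every leading subspace of $|\Phi(X)|$ is admissible. At a tie between a positive and a negative eigenvalue, this includes mixtures of the two eigenvectors, as in a singular value decomposition. We do not know whether Proposition~\ref{prop:gd}(b) holds for this ordering.

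\paragraph{The best design:}
For $\kappa\gg\sqrt d$, the bound \eqref{eq:precise} is asymptotically exact. When $r\to\infty$ and $\kappa r=o(\sqrt d)$, we do not know whether any operator attains $(1+o(1))\kappa^2r^2d$.

\appendix

\section{Choice of the subspace (Proof of Lemma~\ref{lem:flat})}\label{app:flat}

All terms $o(1)$ below depend only on $d$. Let $A_1,\dots,A_N$ be an orthonormal basis of $L$. The positive semidefinite matrix $\sum_jA_j^2$ has trace $N$. So its eigenvectors with eigenvalue at most $N/\sqrt d$ span a space $F$ of dimension $n\ge d-\sqrt d$. We identify $F$ with $\R^n$ and write the compression of $A_j$ to $F$ as
\[
 \bar A_j=C_j+t_jI_n,\qquad\tr C_j=0 .
\]
The map $A_j\mapsto C_j$ is an orthogonal projection, so the Gram matrix of the $C_j$ has its eigenvalues in $[0,1]$. Also $t_j=\ip{A_j,P_F}/n$, to which Bessel's inequality applies. We obtain
\begin{equation}\label{eq:gram}
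 \sum_j\fro{C_j}^2\le N,\qquad\sum_{j,k}\ip{C_j,C_k}^2\le N,\qquad\sum_jt_j^2\le\frac1n .
\end{equation}
The matrix $\bar A_j^2$ is dominated by the compression of $A_j^2$. Hence
\[
 \sum_jC_j^2\preceq2\sum_j\bar A_j^2+2\sum_jt_j^2I_n\preceq\frac{4N}{\sqrt d}I_n,
 \qquad\text{and so}\qquad\Big\|\sum_jC_j^2\Big\|_F^2\le\frac{4N^2}{\sqrt d}.
\]

Let $\Gamma\in\R^{n\times b}$ have independent standard Gaussian entries. Consider the random quadratic form
\[
 q(T)=\sum_j\ip{C_j,\Gamma T\Gamma^\top}^2,\qquad T\in\mathcal S^b .
\]
Fix $T$ with $\fro T=1$, and let $g$ be the vectorization of $\Gamma$. Then $q(T)=\sum_j(g^\top M_jg)^2$ with the traceless matrices $M_j=T\otimes C_j$. Denote by $\mathrm H_k(S)$ the Hermite chaos of order $k$ with coefficient tensor $S$. Chaoses of different orders are orthogonal, and $\mathbb E\,\mathrm H_k(S)^2\le k!\,\fro S^2$. For traceless symmetric $M$, Wick's formula reads
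\[
 (g^\top Mg)^2=\mathrm H_4(M\otimes M)+4\,\mathrm H_2(M^2)+2\fro M^2 .
\]
With \eqref{eq:gram} and $\fro{T^2}\le1$, this gives $\mathbb E\,q(T)\le2N$ and
\[
 \operatorname{Var}q(T)\le24\sum_{j,k}\ip{M_j,M_k}^2+32\Big\|\sum_jM_j^2\Big\|_F^2\le24N+\frac{128N^2}{\sqrt d}=:\omega .
\]

In an orthonormal basis of $\mathcal S^b$, the matrix of $q-\mathbb E\,q$ has at most $b^4$ entries. By polarization, each has variance at most $\omega$. So with probability at least $3/4$, its Frobenius norm is at most $2b^2\sqrt\omega$. This is $o(1)(N+d)$, because $b=O(\log d)$ and $\sqrt N\le(N+d)/\sqrt d$. Furthermore, $\mathbb E\fro{\Gamma^\top\Gamma/n-I}^2=b(b+1)/n$, so with probability at least $3/4$ we have $\Gamma^\top\Gamma\succeq(1-o(1))\,d\,I$.

Fix $\Gamma$ with both properties and let $W=\ran\Gamma\subset F$. Every $K\in\Sd$ with range in $W$ has the form $\Gamma T\Gamma^\top$, where $\fro T\le(1+o(1))\fro K/d$. If $K$ has rank at most two, then $|\tr K|\le\sqrt2\fro K$. Since $\ip{A_j,K}=\ip{C_j,K}+t_j\tr K$, we get
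\[
 \fro{P_LK}\le\sqrt{q(T)}+\frac{|\tr K|}{\sqrt n}\le(1+o(1))\,\frac{\sqrt{2N+o(1)(N+d)}+\sqrt{2d}}d\,\fro K .
\]
The claim follows from $N\le m+1$.\qed

\section{Proofs of the consequences for gradient descent}

\subsection{Proof of Corollary~\ref{cor:optimal}}

If the convergence is uniform, then by \eqref{eq:error} the refinement map $U_t$ never loses a direction once $t$ is large. Both lower bounds now follow from Theorem~\ref{thm:main}.

If $\A$ is an isometry onto $\R^{\binom{d+1}2}$, then $U_0U_0^\top=X$, so $m_\star\le\binom{d+1}2$. The bound $m_\star\lesssim\kappa^2r^2d$ is the classical one, and we recall how it is obtained. For any constant $c_0\in(0,1/10)$, a Gaussian operator with $m=O(c_0^{-2}\kappa^2r^2d)$ has $\delta_{6r}\le c_0/(\kappa\sqrt r)$ with positive probability \cite[Lemma 2.2]{SZ}. By polarization,
\[
 |\ip{\A^*\A(X)-X,Z}|\le c_0\fro Z
\]
for all $X\in\X$ and all $Z\in\Sd$ of rank at most $2r$. In particular $\|\A^*\A(X)-X\|\le c_0$. So both orderings give the same matrix $M=U_0U_0^\top$, which is the best rank-$r$ approximation of $\A^*\A(X)$. Comparing it with $X$ gives
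\[
 \fro{M-X}^2\le2\ip{\A^*\A(X)-X,M-X}\le2c_0\fro{M-X}.
\]

Write $X=U_\star U_\star^\top$ and $\dist(U,U_\star)=\min_O\fro{UO-U_\star}$, the minimum being over orthogonal $O$. By \cite[Lemma 5.4]{Tu}, $\dist^2(U_0,U_\star)\le\fro{M-X}^2/(2(\sqrt2-1)\lambda_r(X))$. This is at most $\lambda_r(X)/16$ if $c_0$ is small. Under this condition and $\delta_{6r}<1/10$, gradient descent with $\mu\le c_1/\|X\|$ satisfies
\[
 \dist^2(U_t,U_\star)\le(1-c_2\mu\lambda_r(X))^t\dist^2(U_0,U_\star)
\]
with absolute constants $c_1,c_2>0$; see \cite[Theorem 3.2]{Tu} and \cite[Theorem 4]{CLC}. Taking $\mu=c_1/\kappa$ gives uniform convergence.\qed

\subsection{Proof of Proposition~\ref{prop:gd}}

\paragraph{Part (a).}
The initial loss is bounded on the compact set of admissible pairs. Since $\delta_{2r}<1$, the corresponding sublevel sets of $\mathcal L$ are bounded, uniformly in $X\in\X$. The gradient and Hessian are bounded near these sets. So for all small $\mu$, the loss is nonincreasing along every trajectory.

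Let $\mathcal K_t$ be the set of admissible pairs with $4\mathcal L(U_t)\ge1-\delta_{2r}$. These sets are compact and nested. They are nonempty by Theorem~\ref{thm:main}, inequality \eqref{eq:error} and the lower isometry bound. By the upper isometry bound, any pair in their intersection has the required property. The same argument applies with $X$ restricted to the set $\mathcal C$ of part (b).

\paragraph{Part (b).}
If $\A(X)=0$ for some $X\in\Orb$, take $\mathcal C=\{X\}$. Then $U_0=0$, and $\Psi(X,0)=0$ by equivariance. So it remains to treat the open set of operators that vanish nowhere on $\Orb$.

For $0\le a<r<a+k\le d$, let $\Sigma_{a,k}\subset\Sd$ consist of the matrices for which $\lambda_{a+1}=\dots=\lambda_{a+k}$ is an eigenvalue of multiplicity exactly $k$. These sets cover all ties. Near a point of $\Sigma_{a,k}$, choose a smoothly varying orthonormal basis $J(Z)\in\R^{d\times k}$ of the spectral subspace for $\lambda_{a+1}(Z),\dots,\lambda_{a+k}(Z)$. Let $\pi(Z)$ be the traceless part of $J(Z)^\top ZJ(Z)$. Perturbing $Z$ within this subspace shows that $\pi$ is a submersion into the traceless matrices in $\mathcal S^k$. Its zero set is locally $\Sigma_{a,k}$, which is therefore a submanifold.

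The map $(\A,X)\mapsto\A^*\A(X)$ is a submersion wherever $y=\A(X)\ne0$. Indeed, for $S\in\Sd$, varying $\A$ in the direction $\ip{S,\cdot}\,y/\|y\|_2^2$ gives the derivative
\[
 S+\frac{\ip{S,X}}{\|y\|_2^2}\,\A^*(y).
\]
This is an invertible function of $S$, since $\ip{\A^*(y),X}=\|y\|_2^2$. By the parametric transversality theorem, for almost every $\A$ the map $\Phi=\A^*\A$, restricted to $\Orb$, is transversal to every $\Sigma_{a,k}$. Fix such an operator.

Suppose first that $\Phi$ has no tie on $\Orb$. By Section~\ref{sec:final}, $\Phi$ is not faithful. By Lemma~\ref{lem:bundle}, we can take $\mathcal C=\Orb$.

Otherwise $\Phi(X_0)\in\Sigma_{a,k}$ for some $X_0\in\Orb$. By transversality, $\pi\circ\Phi|_\Orb$ is a submersion at $X_0$, so it has a continuous local right inverse. For small $\epsilon>0$, apply this inverse to the traceless parts of the matrices
\[
 \epsilon\,\diag\left(2I_{r-a-1},\ \begin{pmatrix}s&t\\t&-s\end{pmatrix},\ -2I_{a+k-r-1}\right),\qquad s^2+t^2\le1 .
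\]
This gives a disk in $\Orb$. Let $\mathcal C$ be its boundary circle, on which there is no tie.

The bundle $R$ and the span of the first $r-1$ eigenvectors of $\Phi(X)$ both extend over the disk, so they are trivial on $\mathcal C$. At $(s,t)=(\cos\theta,\sin\theta)$, the $r$-th eigenvector has the coordinates $(\cos\frac\theta2,\sin\frac\theta2)$ in the two corresponding columns of $J(\Phi(X))$. It changes sign after one turn. Hence the bundle of leading subspaces is not orientable on $\mathcal C$, and it is not isomorphic to $R$. By Lemma~\ref{lem:bundle}, every refinement map loses a direction at some $X\in\mathcal C$.\qed

\end{document}
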